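\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wopt}{\mathbf{w}^*}
\newcommand{\aexit}{\mathsf{exit}}
\newcommand{\acall}{\mathsf{call}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pr}{pr}

\title{Start States Instead of Features:\\ Teaching Inverse Reinforcement Learners with Random Worldviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning by feature matching usually require that the learner's features nearly span the true reward. We show that a teacher who chooses where her demonstrations start can do without this requirement. A \emph{lesson} is a start distribution, and the learner must match the demonstrated feature expectations of all lessons with one stationary policy. Suppose that her features are independent Gaussian functions of the state-action pair, and let $H$ be the effective horizon and $A$ the action set. We prove that $O(H^3\log|A|)$ features and as many lessons teach any fixed deterministic policy in any finite MDP, with constant accuracy and confidence, for all bounded rewards at once. The bound does not depend on the number of states, whereas a single fixed start distribution can require linearly many features. It extends, with a factor $\sigma^{-2}$, to arbitrary bounded features with a Gaussian perturbation of size $\sigma$. For Gaussian features, $|A|\ge4$ and large $H$, the order $H^3\log|A|$ is optimal for both resources. Below it in either one, no amount of the other and no positive matching tolerance makes demonstrations of the optimal policy succeed in all MDPs.
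\end{abstract}

\section{Introduction}

A learner based on inverse reinforcement learning (IRL) typically looks for a policy whose feature expectations agree with those of a teacher \cite{abbeel,ziebart}. If the reward is linear in these features, every such policy performs as well as the teacher. Haug, Tschiatschek and Singla \cite{haug} asked what can be guaranteed when the learner has the wrong features, that is, a mismatched \emph{worldview}. They bound her loss through the \emph{teaching risk}, the norm of the part of the reward vector that she cannot represent. When the risk is large, their teacher supplies further features until it becomes small.

This remedy can be expensive. A new feature may be a new sensor, and random features make the teaching risk small only when their number approaches the dimension of the true feature space. It would be preferable to leave the learner's features as they are and to teach her by demonstrations alone.

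We study a teacher who has one additional freedom: she chooses where the demonstrations start. She prepares a few start distributions, which we call \emph{lessons}, and the learner has to match each of them with the same policy. As in \cite{haug}, nothing else is assumed about the learner's algorithm, so a guarantee must hold for every matching policy.

A policy has $|S|(|A|-1)$ parameters, while $\ell$ features and $m$ lessons give only $\ell m$ equations. One might therefore expect that $\ell m$ has to grow with the number of states $|S|$. This is true if the lessons are chosen without regard to the worldview. Our main result is that, for random worldviews and suitably adapted lessons, the dependence on $|S|$ disappears, and the threshold becomes
\[
\min\{\ell,m\}\;\asymp\;\frac{\log|A|}{(1-\gamma)^3},
\]
where $\gamma$ is the discount factor. Above this threshold teaching succeeds even though the teaching risk tends to its largest possible value as $|S|$ grows.

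The contributions are as follows.
\begin{enumerate}
\item We characterize, for arbitrary worldviews, the deterministic policies that lessons can identify under exact matching (Proposition~\ref{prop:sep}).
\item We give an explicit teaching scheme for deterministic policies and randomly perturbed worldviews. Its numbers of features and lessons, and the matching precision it asks for, are independent of $|S|$. The lessons are bounded reweightings of ordinary demonstrations (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound on $\min\{\ell,m\}$ for Gaussian worldviews. It holds for $|A|\ge4$, for $\gamma$ close to $1$, and for every positive matching tolerance, when the teacher demonstrates the optimal policy (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Work}

The closest work is \cite{haug}, from which we take the problem, the worst-case view of the learner, and the use of random worldviews over one-hot features. There the start distribution is fixed. Learner-aware teaching \cite{tschiatschek} adapts the demonstrated policy to the learner's preferences and constraints, again for a fixed start distribution. Selecting the states at which to demonstrate is common in machine teaching for IRL \cite{cakmak,brown,kamalaruban}, and varying the environment helps to identify rewards \cite{cao,larian,villin}. These works aim to convey a reward that the learner can represent, at least approximately. In our setting she cannot represent it at all.

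Ho and Ermon \cite{ho} point out that matching a small class of rewards need not recover the expert, and they enlarge the class. The moment-matching bounds of \cite{swamy21} likewise use classes that contain the true reward or the relevant action-value functions. Restart distributions \cite{kakade} and resets to expert states \cite{swamy23} are known to make policy optimization easier. We use them to change the set of policies that match. The feature expectations from a given state are known as successor features \cite{barreto}.

For a single lesson, identifying a policy from random features is a convex recovery problem, and the theory of \cite{crpw,almt} applies. For several lessons the attainable feature expectations no longer form a convex set. We borrow from that literature the idea of a linear certificate built from incoherent vectors. We also use the performance difference identity \cite{kakade} and a change of measure to uniformly random actions, as in \cite{kearns}. We are not aware of an earlier guarantee for feature matching that covers all bounded rewards with a number of features independent of $|S|$.

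\section{The Model}\label{sec:model}

\paragraph{Basic definitions.}
Consider a finite MDP with states $S$, actions $A$ where $|A|\ge2$, initial distribution $D$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, and $P_x$ for the distribution of the next state after the pair $x=(s,a)$. Policies are stationary and may be randomized, with $\pi_s(a)$ the probability of $a$ in $s$. For a scalar or vector function $f$ on $S\times A$, let
\[
V^\pi_f(s)=\E\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad
Q^\pi_f(x)=f(x)+\gamma\sum_yP_x(y)V^\pi_f(y).
\]
The performance of $\pi$ under a reward $R$ is $R(\pi)=\sum_sD(s)V^\pi_R(s)$. It lies in $[0,H]$ if $R$ takes values in $[0,1]$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Worldviews.}
There is a true feature map $\phi\colon S\times A\to\R^k$. The learner observes $\psi=A^L\phi$, where the matrix $A^L\in\R^{\ell\times k}$ is her worldview. For a reward $\langle\wopt,\phi\rangle$ with $\|\wopt\|=1$, the teaching risk $\rho$ of \cite{haug} is the norm of the projection of $\wopt$ onto $\ker A^L$.

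Unless stated otherwise, $\phi$ is the one-hot encoding of pairs, so that every reward is linear in $\phi$. For $0<\sigma\le1$ we call the worldview \emph{$\sigma$-smoothed} if
\[
\psi(x)=\bar\psi(x)+\sigma g(x),
\]
where the vectors $\bar\psi(x)\in[-1,1]^\ell$ are arbitrary and the $g(x)$ are independent standard Gaussian vectors. The perturbation is drawn once, after the MDP, $\bar\psi$ and the teacher's policy have been fixed. We call the worldview \emph{Gaussian} if $\bar\psi=0$ and $\sigma=1$. In that case $\E\rho^2=1-\ell/k$ for $\ell\le k$.

\paragraph{Assumptions on the teacher and on the learner.}
The teacher demonstrates a deterministic policy $\pi^T$, for example an optimal one. We put
\[
x_s=(s,\pi^T(s)),\qquad X^\pi=V^\pi_\psi-V^{\pi^T}_\psi .
\]
A \emph{lesson} is a distribution $D'$ on $S$. A policy $\pi$ \emph{matches it within $\xi$} if
\[
\Big\|\sum_sD'(s)X^\pi(s)\Big\|_\infty\le\xi .
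\]
In words, when both start from $D'$, the learner's and the teacher's feature expectations agree up to $\xi$ in the learner's worldview. Given lessons $D_1,\dots,D_m$, the learner returns some policy that matches all of them within $\xi$. Such a policy exists, since $\pi^T$ is one. The protocol of \cite{haug} corresponds to $m=1$ and $D_1=D$.

The learner needs access to the lessons, for instance by practising from their start states. We count features and lessons, and we do not count her practice or computation.

\paragraph{Challenges.}
Merely having several lessons does not remove the dependence on $|S|$. All proofs are in the Appendix.

\begin{proposition}\label{prop:blind}
There is an absolute constant $c>0$ and, for all $n$ and $\gamma$, an MDP with $n$ states, two actions, rewards in $[0,1]$ and a unique optimal policy $\pi^T$, such that the following holds. Let the worldview be Gaussian, let $m$ lessons be chosen independently of it, and let $\ell m\le cn$. Then with probability at least $0.99$ some policy $\pi$ matches all lessons exactly and has $R(\pi^T)-R(\pi)\ge H/4$.
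\end{proposition}

In particular, demonstrations from $D$ alone can require $\Omega(|S|)$ Gaussian features. To do better, the lessons have to depend on the worldview.

\section{Separation}\label{sec:sep}

\paragraph{Definition of separation.}
In this section $\phi$ and $A^L$ are arbitrary. The advantage of an action, as the learner sees it, is the vector
\[
\alpha(s,a)=Q^{\pi^T}_\psi(s,a)-V^{\pi^T}_\psi(s)\in\R^\ell .
\]
We say that the worldview \emph{separates} $\pi^T$ if $0\notin\conv\{\alpha(s,a):a\ne\pi^T(s)\}$ for every $s$. We call an MDP \emph{acyclic} if its states can be ordered so that each state is either absorbing or leads only to later states.

\begin{proposition}\label{prop:sep}
\leavevmode
\begin{enumerate}
\item[(a)] There is a set of lessons whose only exact match is $\pi^T$ if and only if the worldview separates $\pi^T$.
\item[(b)] Suppose that, for some reward linear in $\phi$, the action $\pi^T(s)$ is the unique optimal action in every state $s$. If $\ell\ge|A|-1$, then Lebesgue-almost every $A^L$ separates $\pi^T$.
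\item[(c)] If the MDP is acyclic and the worldview separates $\pi^T$, then $\min\{\ell+1,|A|\}$ lessons suffice in (a).
\end{enumerate}
\end{proposition}

\paragraph{Significance of separation.}
The teaching risk vanishes only if one combination of the learner's features equals the reward everywhere. Separation allows a different combination in every state, and asks only that it single out the teacher's action. This is why $|A|$ takes the place of $k$.

Proposition~\ref{prop:sep} is not yet a usable guarantee. The proof of (a) uses one lesson per state. The proof of (c) uses exponentially growing weights, so that tiny matching errors can destroy the conclusion. The next section removes both defects for smoothed worldviews.

\section{Teaching}\label{sec:teaching}

\paragraph{The lessons.}
Let $\nu(s)=(1-\gamma)\sum_t\gamma^t\Prob(s_t=s)$ be the teacher's state distribution when she starts from $D$. It satisfies
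\begin{equation}\label{eq:flow}
\nu(y)=(1-\gamma)D(y)+\gamma\sum_s\nu(s)P_{x_s}(y).
\end{equation}
Algorithm~\ref{alg} uses $\nu$ and one reweighting of $\nu$ for each of the first $d$ features.

\begin{algorithm}[h]
\caption{\textsc{SignLessons}}\label{alg}
\begin{algorithmic}
\Require Teacher policy $\pi^T$, perturbation $g$ of the worldview, integer $d\le\ell$.
\State $D_0\leftarrow\nu$
\For{$j=1,\dots,d$}
\State $b_j(s)\leftarrow\sign g_j(x_s)$ for all $s$
\State $c_j(y)\leftarrow\gamma\sum_s\nu(s)b_j(s)P_{x_s}(y)-\nu(y)b_j(y)$ for all $y$
\State $D_j\leftarrow$ the distribution proportional to $4\nu+c_j$
\EndFor
\State \Return $D_0,\dots,D_d$
\end{algorithmic}
\end{algorithm}

By \eqref{eq:flow} we have $|c_j|\le2\nu$, and hence $\nu/3\le D_j\le3\nu$. The lessons can be produced without a model of the MDP. To obtain lesson $j$, take an ordinary demonstration $s_0,s_1,\dots$ and give its suffix from time $t$ the weight
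\[
\gamma^t\big(4+b_j(s_{t-1})-b_j(s_t)\big),\qquad b_j(s_{-1}):=0 .
\]
For a Gaussian worldview, these weights depend only on the signs of the features observed along the demonstration.

\begin{theorem}\label{thm:upper}
Fix a finite MDP, a deterministic policy $\pi^T$ and $\varepsilon,\delta\in(0,1)$. Let the worldview be $\sigma$-smoothed, and let
\begin{equation}\label{eq:d}
\ell\ \ge\ d\ \ge\ \frac{512H^2}{\sigma^2}\Big(H\log|A|+\log\frac{4H^2}{\varepsilon\delta}\Big).
\end{equation}
With probability at least $1-\delta$, the following holds for all $\xi\ge0$. Every policy $\pi$ that matches the $d+1$ lessons of Algorithm~\ref{alg} within $\xi$ satisfies
\[
|R(\pi^T)-R(\pi)|\ \le\ \varepsilon H+\frac{40H^2}{\sigma}\,\xi
\qquad\text{for all }R\colon S\times A\to[0,1].
\]
If \eqref{eq:d} is replaced by $\ell\ge d\ge512\,\sigma^{-2}H^2\log(4|S|^2|A|/\delta)$, the same holds with $\varepsilon=0$.
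\end{theorem}

The bound has the same form as Theorem~1 of \cite{haug}, with one term for the matching error and one for the mismatch of worldviews. There the second term is proportional to the teaching risk. Here it decays exponentially in $d$, whatever the teaching risk is.

\paragraph{Why the lessons work.}
The measure $c_j$ compares states with their successors under the teacher. Matching the lessons therefore forces the learner's feature expectations to satisfy the teacher's Bellman equation on average, after multiplication by the signs $b(s)$. A deviation at $s$ leaves out the vector $\psi(x_s)$, which is strongly correlated with $b(s)$. All deviations thus tend to push this average in the same direction, and they cannot cancel.

The learner can try to compensate by steering towards other pairs whose features are correlated with $b(s)$. She has about $|A|^H$ action sequences to choose from, so she gains about $\sqrt{H\log|A|}$ standard deviations per step, for about $H$ steps. This is less than the signal $\sigma\sqrt d$ under \eqref{eq:d}.

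\paragraph{Features of states.}
In \cite{haug}, features and rewards depend on the state only. The theorem carries over when every action has a target state and the noise does not depend on the action, as in the usual gridworlds.

\begin{proposition}\label{prop:state}
Suppose that $P_{(s,a)}$ moves to a state $y(s,a)$ with probability $1-p_s$, and otherwise follows a distribution that depends only on $s$. Let $\psi(s)=\bar\psi(s)+\sigma g(s)$ be a $\sigma$-smoothed worldview indexed by states. Then Theorem~\ref{thm:upper} holds for all $R\colon S\to[0,1]$, with $b_j(s)=\sign g_j(y(x_s))$ in Algorithm~\ref{alg}.
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

\paragraph{Both resources are needed.}
The next theorem shows that no other choice of lessons improves on the order of \eqref{eq:d}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\gamma_0<1$ with the following property. Let $\gamma\ge\gamma_0$, $|A|\ge4$ and $\xi>0$, and let $\ell,m$ be positive integers with
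\[
\min\{\ell,m\}\le c\,H^3\log|A| .
\]
Then there is a finite acyclic MDP with rewards in $[0,1]$ and a unique optimal policy $\pi^T$ for which a Gaussian worldview satisfies the following with probability at least $0.99$. For any $m$ lessons, which may depend on the worldview, some deterministic policy $\pi$ matches all of them within $\xi$ and has $R(\pi^T)-R(\pi)\ge H/4$.
\end{theorem}

For comparison, take $\sigma=1$, $\varepsilon=\delta=0.01$ and $\xi=1/(4000H)$ in Theorem~\ref{thm:upper}. If $\min\{\ell,m\}\ge CH^3\log|A|$ for a suitable absolute constant $C$, the loss is at most $H/50$ in every MDP. The threshold is thus determined up to a constant factor. The assumption $\xi>0$ cannot be dropped from Theorem~\ref{thm:lower}, by Proposition~\ref{prop:sep}.

\paragraph{Idea of the construction.}
The learner hides a deviation by walking down a tree of depth about $2H$ to an absorbing state with suitable features. The teacher can detect this by starting lessons inside the tree. We therefore attach further trees to every inner vertex, with which the learner hides the walk itself, and we repeat this recursively. Below the threshold, the visible discrepancy at least halves from one generation of trees to the next, until it is smaller than $\xi$.

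\paragraph{Exact teaching.}
The number of features in the last statement of Theorem~\ref{thm:upper} also has the optimal order in the worst case, even if matching is exact and lessons are unlimited.

\begin{proposition}\label{prop:exact}
There are absolute constants $c,C>0$ such that, whenever $|A|\ge\max\{H^8,C\}$, some MDP with $\lceil H^2\rceil+1$ states and rewards in $[0,1]$ has the following property. For a Gaussian worldview with $\ell\le cH^2\log(|S||A|)$, with probability at least $0.99$ some policy $\pi$ matches every lesson exactly, although $R(\pi^T)=H$ and $R(\pi)=0$.
\end{proposition}

\section{Conclusions and Outlook}

A large teaching risk does not prevent teaching by demonstrations if the teacher controls the start states. For smoothed worldviews, reweighted demonstrations teach any fixed deterministic policy with resources that do not depend on the number of states. For Gaussian worldviews, and under the assumptions of Theorem~\ref{thm:lower}, the necessary numbers of features and of lessons both have order $\log|A|/(1-\gamma)^3$.

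The information about the policy is carried by the start distributions, so our results do not bound the amount of practice that the learner needs. Matching several lessons is also a nonconvex problem, and we have not shown that standard IRL algorithms solve it efficiently. Two further questions remain open. One is the threshold for randomized teacher policies. The other is whether demonstrating a slightly suboptimal policy, which can help when there is a single lesson \cite{haug}, circumvents Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}\small
\bibitem{abbeel} P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.
\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014.
\bibitem{barreto} A.~Barreto et al. Successor features for transfer in reinforcement learning. \emph{NeurIPS}, 2017.
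\bibitem{brown} D.~S. Brown and S.~Niekum. Machine teaching for inverse reinforcement learning: algorithms and applications. \emph{AAAI}, 2019.
\bibitem{cakmak} M.~Cakmak and M.~Lopes. Algorithmic and human teaching of sequential decision tasks. \emph{AAAI}, 2012.
\bibitem{cao} H.~Cao, S.~N. Cohen and L.~Szpruch. Identifiability in inverse reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{haug} L.~Haug, S.~Tschiatschek and A.~Singla. Teaching inverse reinforcement learners via features and demonstrations. \emph{NeurIPS}, 2018.
\bibitem{ho} J.~Ho and S.~Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
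\bibitem{kamalaruban} P.~Kamalaruban, R.~Devidze, V.~Cevher and A.~Singla. Interactive teaching algorithms for inverse reinforcement learning. \emph{IJCAI}, 2019.
\bibitem{kearns} M.~Kearns, Y.~Mansour and A.~Y. Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem{larian} A.~Larian, Q.~Lin, C.~Z. Wu and D.~S. Brown. Multi-modal, multi-environment machine teaching for robust reward learning. arXiv:2607.08647, 2026.
\bibitem{swamy21} G.~Swamy, S.~Choudhury, J.~A. Bagnell and Z.~S. Wu. Of moments and matching: a game-theoretic framework for closing the imitation gap. \emph{ICML}, 2021.
\bibitem{swamy23} G.~Swamy et al. Inverse reinforcement learning without reinforcement learning. \emph{ICML}, 2023.
\bibitem{tschiatschek} S.~Tschiatschek, A.~Ghosh, L.~Haug, R.~Devidze and A.~Singla. Learner-aware teaching: inverse reinforcement learning with preferences and constraints. \emph{NeurIPS}, 2019.
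\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{villin} V.~Villin, T.~Freihaut, A.~Schlaginhaufen, C.~Dimitrakakis, M.~Kamgarpour and G.~Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
\bibitem{ziebart} B.~D. Ziebart, A.~Maas, J.~A. Bagnell and A.~K. Dey. Maximum entropy inverse reinforcement learning. \emph{AAAI}, 2008.
\end{thebibliography}

\appendix

\section{Preliminaries}

For a function $f$ on pairs, define the residual $Y^\pi_f(s)=Q^\pi_f(x_s)-V^\pi_f(s)$. Subtracting the Bellman equation of $\pi^T$ gives
\begin{equation}\label{eq:res}
Y^\pi_\psi(s)=\gamma\sum_yP_{x_s}(y)X^\pi(y)-X^\pi(s).
\end{equation}
The same identity with $R$ in place of $\psi$, together with \eqref{eq:flow}, gives the performance difference identity
\begin{equation}\label{eq:pd}
R(\pi^T)-R(\pi)=H\sum_s\nu(s)Y^\pi_R(s).
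\end{equation}

We use the following standard facts \cite{vershynin}.
\begin{enumerate}
\item[(F1)] If $\E e^{tZ}\le e^{t^2}$ for all real $t$, then $\E e^{Z^2/8}\le\sqrt2$.
\item[(F2)] If $g$ is standard Gaussian in $\R^d$, then $\Prob(\|g\|_1<d/2)\le e^{-d/25}$. This follows from Gaussian concentration, since $\|g\|_1$ is $\sqrt d$-Lipschitz and has mean $d\sqrt{2/\pi}$.
\item[(F3)] If $G$ is centred Gaussian in $\R^d$ with covariance at most $vI$, then $\Prob(\|G\|>t)\le2^{d/2}e^{-t^2/(4v)}$.
\item[(F4)] For independent random vectors $v_1,\dots,v_n$ in $\R^p$,
\[
\E\sup_{\mathcal H}\Big|\sum_i\big(\one\{v_i\in\mathcal H\}-\Prob(v_i\in\mathcal H)\big)\Big|\le C_0\sqrt{np},
\]
where $\mathcal H$ ranges over closed halfspaces and $C_0$ is absolute. This is the Vapnik--Chervonenkis bound. Its proof by symmetrization does not need identical distributions.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:blind}}

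Let all $n$ states be absorbing and let $D$ be uniform. Action $1$ has reward $1$ and action $2$ has reward $0$. Write $e_s=\pi_s(2)$. Then $X^\pi(s)=He_s(\psi(s,2)-\psi(s,1))$, and the loss of $\pi$ is $\frac Hn\sum_se_s$. Exact matching means $\sum_se_sv_s=0$, where
\[
v_s=(D_1(s),\dots,D_m(s))\otimes(\psi(s,2)-\psi(s,1))\in\R^{m\ell}.
\]
By linear programming duality,
\[
\max\Big\{\sum_se_s:\ e\in[0,1]^n,\ \sum_se_sv_s=0\Big\}
=\min_\theta\sum_s(1+\langle\theta,v_s\rangle)_+
\ge\min_\theta\#\{s:\langle\theta,v_s\rangle\ge0\}.
\]
Given the lessons, the $v_s$ are independent and symmetric. By (F4) and Markov's inequality, the right side is at least $n/2-100C_0\sqrt{nm\ell}$ with probability at least $0.99$. This is at least $n/4$ for small $c$. \qed

\section{Proof of Proposition~\ref{prop:sep}}

Let $P_\pi$ be the transition matrix of $\pi$, and let $\alpha_\pi(s)=\sum_a\pi_s(a)\alpha(s,a)$. The Bellman equations give
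\begin{equation}\label{eq:X}
X^\pi=(I-\gamma P_\pi)^{-1}\alpha_\pi .
\end{equation}
Note that $\alpha(x_s)=0$. Write $e_s=1-\pi_s(\pi^T(s))$.

(a) Suppose that the worldview separates $\pi^T$, and take all point masses as lessons. A matching policy has $X^\pi=0$. Hence $\alpha_\pi=0$, and so $e_s=0$ for all $s$. Conversely, suppose that separation fails at $s$. Let $\pi$ use at $s$ a mixture of the other actions whose advantages average to zero, and let it follow $\pi^T$ elsewhere. Then $\pi\ne\pi^T$ and $X^\pi=0$.

(b) Fix $s$. The $|A|-1$ advantages of the other actions, computed with $\phi$ in place of $\psi$, have negative inner product with the reward vector. Their convex hull therefore avoids $0$. Their span has dimension at most $\ell$, so almost every $A^L$ is injective on it. There are finitely many states.

(c) Let $d=\min\{\ell,|A|-1\}$. A generic linear map $\R^\ell\to\R^d$ is injective on the span of the advantages at each state. Composing $\psi$ with it preserves separation and exact matching, so we may assume that $\ell=d$. Choose $\theta_s\in\R^d$ with $\langle\theta_s,\alpha(s,a)\rangle\le-1$ for all $a\ne\pi^T(s)$. We have
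\[
Y^\pi_\psi(s)=\sum_a\pi_s(a)\Big[-\alpha(s,a)+\gamma\sum_y\big(P_{x_s}(y)-P_{(s,a)}(y)\big)X^\pi(y)\Big].
\]
The inner sum vanishes if $s$ is absorbing, and otherwise it involves only states $y>s$. By \eqref{eq:X}, $\|X^\pi(y)\|\le H\max\|\alpha\|\sum_{t\ge y}e_t$. Hence there is a number $K$, independent of $\pi$, such that
\[
\langle\theta_s,Y^\pi_\psi(s)\rangle\ge e_s-K\sum_{t>s}e_t .
\]
Define $w_t=1+K\sum_{s<t}w_s$. Then $\sum_sw_s\langle\theta_s,Y^\pi_\psi(s)\rangle\ge\sum_se_s$. By \eqref{eq:res}, the left side equals $\sum_{j\le d}\sum_yc_j(y)X^\pi_j(y)$ for some vectors $c_j\in\R^S$ that do not depend on $\pi$. Each $c_j$ is a linear combination of the uniform distribution and one further distribution. Take these $d+1$ distributions as lessons. Exact matching then gives $\sum_se_s\le0$. \qed

\section{Proof of Theorem~\ref{thm:upper} and Proposition~\ref{prop:state}}

We discard all features but the first $d$, and write $b(s)=(b_1(s),\dots,b_d(s))$.

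\paragraph{Excursions.}
Fix a policy $\pi$ and a state $s$. For an action $a$, start from $(s_0,a_0)=(s,a)$ and then follow $\pi$. Let $\tau\in\{1,2,\dots,\infty\}$ be the time of the first return to $s$. Define
\[
\lambda_a=\E\sum_{t<\tau}\gamma^t\in[1,H],\qquad
[f]_a=\frac1{\lambda_a}\,\E\sum_{t<\tau}\gamma^tf(s_t,a_t).
\]
Thus $[f]_a$ is an average of $f$ over the excursion. Since $\E\gamma^\tau=1-\lambda_a/H$ and $\pi$ is stationary,
\[
Q^\pi_f(s,a)-V^\pi_f(s)=\lambda_a\big([f]_a-V^\pi_f(s)/H\big).
\]
The left side has mean zero under $\pi_s$. Therefore $V^\pi_f(s)/H=\sum_a\omega_a[f]_a$, where $\omega_a=\pi_s(a)\lambda_a/\sum_{a'}\pi_s(a')\lambda_{a'}$. Writing $*$ for the action $\pi^T(s)$, we obtain
\begin{equation}\label{eq:exc}
Y^\pi_f(s)=\lambda_*\sum_{a\ne*}\omega_a\big([f]_*-[f]_a\big).
\end{equation}
Put $\Omega^\pi(s)=\sum_{a\ne*}\omega_a\in[0,1]$. For $R$ with values in $[0,1]$, \eqref{eq:exc} gives $|Y^\pi_R(s)|\le H\Omega^\pi(s)$. By \eqref{eq:pd},
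\begin{equation}\label{eq:loss}
|R(\pi^T)-R(\pi)|\le H^2\sum_s\nu(s)\Omega^\pi(s).
\end{equation}

\paragraph{Signal and noise.}
Define a number $\beta_s$ and a function $Z_s$ on pairs by
\[
\beta_s=\frac{\sigma\|g(x_s)\|_1}{\sqrt d},\qquad
\frac{\langle b(s),\psi(x)\rangle}{\sqrt d}=Z_s(x)+\beta_s\one\{x=x_s\}.
\]
Let $z_s$ be the supremum of $|[Z_s]_a|$ over all policies $\pi$ and actions $a$. An excursion contains $x_s$ exactly once, at time $0$, if $a=*$, and does not contain it otherwise. Hence \eqref{eq:exc} gives, for every $\pi$,
\begin{equation}\label{eq:signal}
\frac{\langle b(s),Y^\pi_\psi(s)\rangle}{\sqrt d}\ \ge\ \Omega^\pi(s)\,(\beta_s-2Hz_s).
\end{equation}

\begin{lemma}\label{lem:noise}
$\E e^{z_s^2/8}\le\sqrt2\,\min\{H|A|^H,\ |S||A|\}$.
\end{lemma}

\begin{proof}
The entries of $b(s)$ are independent fair signs. The variable $Z_s(x)$ equals $\langle b(s),\bar\psi(x)\rangle/\sqrt d$, plus, if $x\ne x_s$, a term that is $N(0,\sigma^2)$ given $b(s)$. Thus $\E e^{tZ_s(x)}\le e^{t^2}$, and (F1) gives $\E e^{Z_s(x)^2/8}\le\sqrt2$. The second bound follows from $z_s\le\max_x|Z_s(x)|$.

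For the first bound, let $q_t$ be the law of $(s_t,a_t)$ when $s_0=s$ and all actions are uniformly random. Fix $\pi$ and $a$, and consider the probability distribution
\[
p(t,x)=\frac{\gamma^t}{\lambda_a}\Prob\big(t<\tau,\ (s_t,a_t)=x\big)\ \le\ \gamma^t|A|^{t+1}q_t(x).
\]
Its time marginal is the geometric law $(1-\gamma)\gamma^t$ reweighted by the nonincreasing function $\Prob(t<\tau)$. Hence $\E_p[t+1]\le H$. Since $[Z_s]_a=\E_pZ_s$, Jensen's inequality gives
\[
|A|^{-H}e^{[Z_s]_a^2/8}
\le\exp\E_p\Big[\frac{Z_s(x)^2}8-(t+1)\log|A|\Big]
\le\sum_{t,x}\gamma^tq_t(x)\,e^{Z_s(x)^2/8}.
\]
The right side depends on neither $\pi$ nor $a$, and its expectation is at most $\sqrt2H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi$ match the lessons within $\xi$. We have $c_j=W_jD_j-4D_0$ with a normalizing constant $W_j\in[2,6]$. By \eqref{eq:res} and the definition of $c_j$,
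\begin{equation}\label{eq:cert}
\sum_s\nu(s)\langle b(s),Y^\pi_\psi(s)\rangle=\sum_{j=1}^d\sum_yc_j(y)X^\pi_j(y)\le10\,d\,\xi .
\end{equation}
Set
\[
\zeta=\frac{\sigma\sqrt d}{8H},\qquad
\eta_s=2\cdot\one\{\beta_s<\sigma\sqrt d/2\}+(z_s/\zeta-1)_+ .
\]
The variables $\eta_s$ do not depend on $\pi$, $R$ or $\xi$. Multiplying \eqref{eq:signal} by $4/(\sigma\sqrt d)$ gives
\[
\frac4{\sigma d}\langle b(s),Y^\pi_\psi(s)\rangle
\ge\Omega^\pi(s)\Big(\frac{4\beta_s}{\sigma\sqrt d}-\frac{z_s}\zeta\Big)
\ge\Omega^\pi(s)(1-\eta_s)\ge\Omega^\pi(s)-\eta_s .
\]
Combining this with \eqref{eq:loss} and \eqref{eq:cert}, we get
\begin{equation}\label{eq:final}
|R(\pi^T)-R(\pi)|\le H^2\sum_s\nu(s)\eta_s+\frac{40H^2}\sigma\,\xi .
\end{equation}

Under either hypothesis on $d$ we have $\zeta^2\ge4$. Moreover, $\zeta^2/8=\sigma^2d/(512H^2)\le d/25$. For $z\ge0$,
\[
(z/\zeta-1)_+\le\frac{(z^2-\zeta^2)_+}{2\zeta^2}\le e^{(z^2-\zeta^2)/8}.
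\]
By (F2) and Lemma~\ref{lem:noise}, it follows that $\E\eta_s\le4H|A|^He^{-\zeta^2/8}$. Under \eqref{eq:d} this is at most $\varepsilon\delta/H$. Since $\nu$ is not random, Markov's inequality gives $\sum_s\nu(s)\eta_s\le\varepsilon/H$ with probability at least $1-\delta$. The first claim now follows from \eqref{eq:final}.

Likewise, $\Prob(\eta_s\ne0)\le e^{-d/25}+\sqrt2|S||A|e^{-\zeta^2/8}\le4|S||A|e^{-\zeta^2/8}$. Under the second hypothesis this is at most $\delta/|S|$. Then all $\eta_s$ vanish with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:state}]
Fix $\pi$ and $s$, and put $s^+=y(x_s)$. For $a$ with $y(s,a)\ne s^+$, define $\lambda_a$ and $[f]_a$ from the trajectory of $\pi$ that starts in $y(s,a)$ and is stopped on reaching $s^+$. Put $[f]_*=V^\pi_f(s^+)/H$, which is the average over the unstopped trajectory from $s^+$. For a function $f$ of the state, $V^\pi_f(s^+)-V^\pi_f(y(s,a))=\lambda_a([f]_*-[f]_a)$. Consequently,
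\[
Y^\pi_f(s)=H\sum_{a:\,y(s,a)\ne s^+}\omega_a\big([f]_*-[f]_a\big),\qquad
\omega_a=\gamma(1-p_s)\pi_s(a)\lambda_a/H .
\]
Let $\Omega^\pi(s)\in[0,1]$ be the sum of these $\omega_a$. Then \eqref{eq:loss} holds. Define $\beta_s$ and $Z_s$ with $s^+$ in place of $x_s$. The indicator of $s^+$ has $[\cdot]_*\ge1/H$ and $[\cdot]_a=0$, so \eqref{eq:signal} holds as well. In Lemma~\ref{lem:noise}, let $q_t$ be the law of $s_t$ when $s_0=y(s,a)$ for a uniformly random $a$ and all further actions are uniformly random. The bound $p\le\gamma^t|A|^{t+1}q_t$ remains valid, and the rest of the proof is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Set
\[
d=\min\{\ell,m\},\quad B=|A|-2,\quad h=\lfloor H\rfloor,\quad M=B^h,\quad
z=\tfrac12\sqrt{\log M},\quad r=\tfrac12\gamma^{2h+1}Hz,\quad \kappa=\tfrac1{50}.
\]
We take $\gamma_0\ge1/2$. Then $\gamma^{2h+1}\ge1/32$ and $\log M\ge\frac14H\log|A|$. Hence
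\begin{equation}\label{eq:par}
r\ge Hz/64,\qquad r^2\ge2^{-14}H^2\log M,\qquad d\le4cH^2\log M .
\end{equation}
Throughout, $c$ is sufficiently small, and $\gamma_0$ is so close to $1$ that $H$ and $M\ge2^{H-1}$ are sufficiently large. These choices are absolute.

A \emph{lottery} is a probability distribution on deterministic stationary policies. We write $\bar X(s)$ for the mean of $X^\pi(s)$ under a lottery. We first construct lotteries with small $\bar X$, and at the end we round them to a single policy.

\subsection{The MDP}

The actions are $\aexit$, $\acall$ and $B$ \emph{moves}. The teacher always takes $\aexit$. Each state is either absorbing or a \emph{decision state}, and each decision state has a level $i\ge0$.
\begin{itemize}
\item Every decision state has its own \emph{pool} of $\lceil H^2\rceil$ absorbing states. The action $\aexit$ leads to a uniformly random state of this pool.
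\item A decision state $s$ of level $i\ge1$ has its own $2M$ complete $B$-ary trees of depth $2h$. The action $\acall$ leads to the root of a uniformly random one. The leaves are absorbing. The inner vertices, including the roots, are decision states of level $i-1$, and their moves lead to their children. At level $0$, $\acall$ has the same transitions as $\aexit$.
\end{itemize}
For $s$ of level $i\ge1$, the \emph{module} of $s$ is the set of states that can be reached after calling at $s$.

The MDP consists of $n$ disjoint \emph{copies}. Each has a \emph{top state} of level $I\ge1$, whose moves have the same transitions as $\acall$. We choose $I$ with $2^{-I}r\le\xi/4$, and we choose $n$ at the end. The distribution $D$ is uniform on the top states.

The action $\aexit$ has reward $1$ in the top states and in their pools, and reward $1/2$ elsewhere. All other actions have reward $0$. The MDP is acyclic, $\aexit$ is the unique optimal action in every state, and $R(\pi^T)=H$. A policy that calls at half of the top states or more loses at least $H/4$.

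\subsection{Hiding a deviation in dimension $d$}

In this subsection the features are independent standard Gaussian vectors in $\R^d$. All our policies follow the teacher in absorbing states. For a leaf $x$ we abbreviate $\psi(x)=\psi(x,\aexit)$, and we write $V^T=V^{\pi^T}_\psi$.

For a decision state $s$, the vector $V^T(s)$ is centred Gaussian with covariance at most $2I_d$, by the choice of the pool size. If $s$ has level at least $1$, put $\alpha_s=\alpha(s,\acall)$. This vector is centred Gaussian with covariance at most $5I_d$. A policy that exits at $s$ has $X^\pi(s)=0$. A policy that calls at $s$ has
\begin{equation}\label{eq:call}
X^\pi(s)=\alpha_s+\frac\gamma{2M}\sum_{o}X^\pi(o),
\end{equation}
where $o$ ranges over the roots of the trees of $s$.

\paragraph{One tree.}
For a leaf $x$, let $\pi_x$ move along the path from the root to $x$ and follow the teacher elsewhere. Let $e_0,\dots,e_{2h-1}$ be the state-action pairs on this path, which we identify with its edges. At the inner vertex $t$ of depth $j$ on the path,
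\begin{equation}\label{eq:path}
X^{\pi_x}(t)=\sum_{i=j}^{2h-1}\gamma^{i-j}\psi(e_i)+\gamma^{2h-j}H\psi(x)-V^T(t).
\end{equation}
At all other states $X^{\pi_x}=0$.

Let $U$ be a $\frac12$-net of the unit sphere of $\R^d$ with $|U|\le5^d$, and fix $u\in U$. There are $M$ vertices of depth $h$, and each has $M$ leaves below it. Below each of them, select as \emph{positive leaf} the one with the largest value of $\langle u,\psi(x)\rangle$, and as \emph{negative leaf} the one with the smallest. Let $\mathcal A_u$ be the event that this value is at least $z$ for all positive leaves and at most $-z$ for all negative leaves. On $\mathcal A_u$, give each selected leaf the weight
\[
q(x)=\frac{z}{2M\,|\langle u,\psi(x)\rangle|}\le\frac1{2M}.
\]
For an inner vertex $t$, let $F^+_u(t)$ and $F^-_u(t)$ be the sums of $q(x)X^{\pi_x}(t)$ over the positive and the negative leaves, respectively. Suppose that $t$ has depth $j$ and has $n^\pm(t)$ such leaves below it. Separating in \eqref{eq:path} the components of the leaf features along $u$ gives
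\begin{equation}\label{eq:F}
F^\pm_u(t)=\pm\,\gamma^{2h-j}\,\frac{Hz}{2M}\,n^\pm(t)\,u+G^\pm_u(t),
\end{equation}
where $G^\pm_u(t)$ collects the remaining terms.

Condition on the numbers $\langle u,\psi(x)\rangle$ for all leaves, and suppose that $\mathcal A_u$ holds. This fixes the weights, and $G^\pm_u(t)$ is then a sum of independent centred Gaussian vectors of three kinds.
\begin{itemize}
\item An edge into depth $i$ has coefficient at most $\frac12B^{-\min\{i,h\}}$, and the coefficients at one depth add up to at most $\frac12$. The edges contribute variance at most $\frac14(\sum_{i=1}^hB^{-i}+h/M)\le\frac12$.
\item The components of the leaf features orthogonal to $u$ contribute at most $H^2/(4M)\le1$.
\item The vector $V^T(t)$ has a coefficient of size at most $\frac12$ and contributes at most $\frac12$.
\end{itemize}
So the conditional covariance of $G^\pm_u(t)$ is at most $2I_d$.

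Call the tree \emph{regular} if, for all $u\in U$, the event $\mathcal A_u$ holds and $\|G^\pm_u(t)\|\le\kappa r$ at all inner vertices $t$. A tree has fewer than $M^2$ inner vertices, and $\Prob(N(0,1)\ge z)\ge M^{-1/2}$ for large $M$. By (F3),
\begin{equation}\label{eq:reg}
\Prob(\text{not regular})\le5^d\Big(2Me^{-\sqrt M}+2M^2\,2^{d/2}e^{-\kappa^2r^2/8}\Big)\le\frac2M .
\end{equation}
The last step uses \eqref{eq:par}. For the first term, $d=O(\log^3M)$. For the second, $\kappa^2r^2/8$ is at least an absolute constant times $H^2\log M$, which dominates $d$ for small $c$ and dominates $\log M$ for large $H$.

We have $n^+(t)=n^-(t)$ at depths up to $h$, and $n^\pm(t)\in\{0,1\}$ at greater depths. Also $Hz/(2M)\le\kappa r$ for large $M$. By \eqref{eq:F}, a regular tree with root $o$ therefore satisfies
\begin{equation}\label{eq:two}
\|\gamma F^+_u(o)-ru\|\le\kappa r,\qquad\|F^+_u(t)+F^-_u(t)\|\le3\kappa r
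\end{equation}
for all $u\in U$ and all inner vertices $t$.

\paragraph{Good states.}
Every decision state of level $0$ is \emph{good}. A tree is good if it is regular and all its inner vertices are good. A decision state $s$ of level at least $1$ is good if $\|\alpha_s\|\le\kappa r$ and at least $M$ of its trees are good.

\begin{lemma}\label{lem:good}
Every decision state is good with probability at least $1-2M^{-3}$.
\end{lemma}

\begin{proof}
We use induction on the level. By \eqref{eq:reg} and the induction hypothesis, a tree fails to be good with probability at most $2/M+M^2\cdot2M^{-3}\le1/4$. These events are independent for the $2M$ trees of $s$. By Hoeffding's inequality, more than $M$ of them occur with probability at most $e^{-M/4}\le M^{-3}$. Finally, (F3) and \eqref{eq:par} give $\Prob(\|\alpha_s\|>\kappa r)\le2^{d/2}e^{-\kappa^2r^2/20}\le M^{-3}$.
\end{proof}

\begin{lemma}\label{lem:hide}
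Let $s$ be good and of level $i\ge1$, and let $\|v\|\le r/5$. There is a lottery whose policies exit or call at $s$ and follow the teacher at all other states outside the module of $s$, such that
\[
\bar X(s)=v,\qquad\|\bar X(t)\|\le2^{-i}\|v\|\quad\text{for all $t$ in the module of $s$.}
\]
\end{lemma}

\begin{proof}
We may assume that $v\ne0$, and we use induction on $i$. Choose exactly $M$ good trees of $s$.

For $u\in U$ define a lottery as follows. Toss a fair sign. Call at $s$ if it is positive, and exit otherwise. In each chosen tree, use $\pi_x$ with probability $2q(x)$ for each selected leaf $x$ of that sign, and follow the teacher with the remaining probability. By \eqref{eq:call} and \eqref{eq:two},
\[
\bar X(s)=\frac{\alpha_s}2+\frac\gamma{2M}\sum_{o\text{ chosen}}F^+_u(o),\qquad\text{so}\qquad
\Big\|\bar X(s)-\frac r2u\Big\|\le\kappa r .
\]
At the inner vertices of the chosen trees, $\bar X(t)=F^+_u(t)+F^-_u(t)$ has norm at most $3\kappa r$. In the rest of the module $\bar X=0$.

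Every unit vector has inner product at least $7/8$ with some $u\in U$, and $\frac7{16}-\kappa\ge\frac25$. The convex hull of the vectors $\bar X(s)$ obtained above therefore contains the ball of radius $2r/5$ around $0$. Take a mixture of these lotteries with $\bar X(s)=\frac{2r}5v/\|v\|$. Use it with probability $5\|v\|/r$, and follow the teacher otherwise. The resulting lottery $\mathcal L_1$ has $\bar X(s)=2v$. At an inner vertex $t$ of a chosen tree, its value $v_t:=\bar X(t)$ satisfies $\|v_t\|\le15\kappa\|v\|\le\|v\|$. In the rest of the module it has $\bar X=0$.

We now define a lottery $\mathcal L_2$ that exits at $s$. If $i=1$, it follows the teacher everywhere. If $i\ge2$, then at every inner vertex $t$ of a chosen tree, and in the module of $t$, it uses the lottery that the induction hypothesis provides for the vector $-v_t$. None of these vertices takes a move, and their modules are disjoint, so these choices do not affect one another.

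Mix $\mathcal L_1$ and $\mathcal L_2$ with equal probabilities. Then $\bar X(s)=v$. If $i=1$, the values of $\bar X$ in the module are $0$ or $v_t/2$. If $i\ge2$, then $\bar X(t)=0$ at the vertices of the trees of $s$. In the module of an inner vertex $t$ of a chosen tree, $\|\bar X\|\le\frac12\cdot2^{-(i-1)}\|v_t\|\le2^{-i}\|v\|$. In the rest of the module of $s$, $\bar X=0$.
\end{proof}

Consider a copy whose top state $s$ is good. With probability $0.9$, call at $s$ and follow the teacher elsewhere. With probability $0.1$, use Lemma~\ref{lem:hide} with $v=-9\alpha_s$, which is allowed since $9\kappa\le1/5$. This lottery has $\bar X(s)=0$, and it satisfies
\begin{equation}\label{eq:top}
\Prob(\text{call at }s)\ge0.9,\qquad\|\bar X(t)\|\le\xi/4\quad\text{for all states $t$ of the copy.}
\end{equation}

\subsection{From lotteries to one policy}

We return to features in $\R^\ell$. For a fixed subspace $E\subseteq\R^\ell$ of dimension $d$, the projected features $\pr_E\psi$ are independent standard Gaussian vectors in $E$. Call a copy \emph{$E$-good} if its top state is good for these features. Such a copy has a lottery that satisfies \eqref{eq:top} with $\pr_E\bar X$ in place of $\bar X$.

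Call a copy \emph{tame} if $\|X^\pi(t)\|\le\Gamma$ for all its states $t$ and all policies $\pi$. A copy is finite, so we can choose $\Gamma$, independently of $n$, such that it is tame with probability at least $0.99$. Let $\mathcal E$ be a finite family of $d$-dimensional subspaces such that every $d$-dimensional $E'$ has some $E\in\mathcal E$ with $\|\pr_E-\pr_{E'}\|\le\xi/(4\Gamma)$ in operator norm. Put $\eta=\xi^2/(16m\ell\Gamma^2)$.

By Lemma~\ref{lem:good} and the law of large numbers, we can choose $n\ge20m/\eta$ such that the following event has probability at least $0.99$: for every $E\in\mathcal E$, at least $0.95n$ copies are tame and $E$-good. Assume this event, and let $D_1,\dots,D_m$ be arbitrary lessons.

Call a copy \emph{heavy} if some lesson gives it mass greater than $\eta$. There are at most $m/\eta\le0.05n$ heavy copies. Let $\mathcal P$ be the set of all assignments of one lottery to each copy such that
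\begin{itemize}
\item copies that are heavy or not tame follow the teacher, and
\item the expected number of calls at top states is at least $0.8n$.
\end{itemize}
The set $\mathcal P$ is convex and compact. The matrix $\Delta\in\R^{m\times\ell}$ with rows $\sum_tD_j(t)\bar X(t)$ is a linear function on it.

Let $\Theta\in\R^{m\times\ell}$ have entries whose absolute values add up to at most $1$. Its rows $\theta_j$ lie in a subspace $E'$ of dimension $d$, because $d=\min\{\ell,m\}$. Take $E\in\mathcal E$ close to $E'$. Use the lottery from \eqref{eq:top} in each copy that is tame, $E$-good and not heavy, and follow the teacher in the others. There are at least $0.9n$ such copies, so this assignment belongs to $\mathcal P$. It has $\|\pr_{E'}\bar X(t)\|\le\xi/4+\xi/4$ at every state. Hence
\[
\langle\Theta,\Delta\rangle\le\sum_j\|\theta_j\|\cdot\frac\xi2\le\frac\xi2 .
\]
By the minimax theorem, a single element of $\mathcal P$ satisfies $\langle\Theta,\Delta\rangle\le\xi/2$ for all such $\Theta$. All entries of its matrix $\Delta$ have absolute value at most $\xi/2$.

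Draw a deterministic policy $\pi$ from this element, independently across copies. Each coordinate of $\sum_tD_j(t)X^\pi(t)$ has as its mean an entry of $\Delta$. Its variance is at most $\eta\Gamma^2$, because the copies with a random policy are tame and have mass at most $\eta$. By Chebyshev's inequality and a union bound, $\pi$ fails to match within $\xi$ with probability at most $4m\ell\eta\Gamma^2/\xi^2=1/4$. By Markov's inequality, it calls at fewer than $n/2$ top states with probability at most $0.4$. Some outcome avoids both events. That policy matches all lessons within $\xi$ and loses at least $H/4$. \qed

\section{Proof of Proposition~\ref{prop:exact}}

There is one initial state $s$. The teacher's action leads from $s$ to a uniformly random one of $\lceil H^2\rceil$ absorbing states, and the other $|A|-1$ actions stay in $s$. The teacher's pairs have reward $1$, and all other pairs have reward $0$.

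Put $z=\frac12\sqrt{\log|A|}$. For large $C$ we have $|S|\le|A|$, and hence $\ell\le2cH^2\log|A|\le|A|^{1/2}$ for small $c$. Every halfspace $\{v:\langle u,v\rangle\ge z\}$ with $\|u\|=1$ has Gaussian measure at least $|A|^{-1/5}$. By (F4) and Markov's inequality, with probability at least $0.995$ every such halfspace contains at least
\[
(|A|-1)|A|^{-1/5}-200C_0|A|^{3/4}>0
\]
of the vectors $\psi(s,a)$ with $a\ne\pi^T(s)$. Their convex hull then contains the ball of radius $z$ around $0$.

Also $\E\|V^{\pi^T}_\psi(s)\|^2\le2\ell$. So with probability at least $0.995$, and for small $c$,
\[
\|V^{\pi^T}_\psi(s)/H\|^2\le400\,\ell/H^2\le z^2 .
\]
On both events, some mixture of the actions that stay in $s$ has mean feature vector $V^{\pi^T}_\psi(s)/H$. Let $\pi$ use this mixture at $s$ and follow the teacher elsewhere. Then $X^\pi=0$ and $R(\pi)=0$. \qed

\end{document}
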